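# On the Cost of Searching under Virtual Address Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VAT model of Jurkiewicz and Mehlhorn counts cache faults for the page table as well as for the data. With pages of size $P$ and a page table of arity $K\le P$, they search among $n$ keys with $O(\log_K n\cdot\lg\log_P n)$ faults, where $\lg x=\log(x+2)$. We determine how far this can be improved. For keys and words of $w\ge\log n$ bits, a predecessor search costs
$$\Theta\Bigl(\log_K n\cdot\lg\min\Bigl\{\log_{Pw}n,\ \lg\frac{w}{\log n}\Bigr\}\Bigr)$$
faults, provided that the cache holds a sufficiently large constant number of translation paths and at most $n^\theta$ bits, for a constant $\theta<1$. For $w=\log^2n$ and small pages, the factor $\log\log n$ thus drops to $\log\log\log n$, and no further.

The upper bound comes from a static, linear-space, cache-oblivious structure that needs $O(1+\min\{\log_Bn,\log w\})$ block transfers for all block sizes $B$ at once. The lower bound is amortized. It allows randomization, self-adjustment, and arbitrary encodings, and it assumes no bound on space other than that addresses fit into $O(1)$ words.

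## 1. Introduction

There are two classical ways to speed up binary search. The first improves locality. A search tree in the van Emde Boas layout is searched with $O(\log_Bn)$ block transfers for every block size $B$ [Prokop 1999]. The second uses the bits of the keys. A binary search over the prefixes of the query, supported by hashing, takes $O(\log w)$ steps for $w$-bit keys [van Emde Boas 1977; Willard 1983]. The two ideas pull in opposite directions, since every step of the second method may jump to an unrelated address.

The VAT (virtual address translation) model [Jurkiewicz and Mehlhorn 2013] puts a price on such jumps. Each memory access walks down a $K$-ary translation tree, and each node on the way that is not cached causes a fault. One random access to an array of size $n$ costs about $\log_Kn$ faults. Jurkiewicz and Mehlhorn show that binary search costs a logarithmic number of random accesses, and that the van Emde Boas layout lowers the cost to
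$$O(\log_Pn+\log_Kn\cdot\ln\log_P4n).\tag{1}$$
For small pages this is the cost of $\log\log n$ random accesses. For $w=\log^2n$, charging one random access per step of the prefix search gives the same figure.

*Is this the true cost of searching?*

It is not. The two methods can be combined so that the search never falls behind either of them, whatever the block size, see Section 3. Summing over the layers of the translation tree then gives $\log\log\log n$ in place of $\log\log n$. In Section 4 we prove a matching lower bound. The general result is Theorem 2.3. For $K\le P\le2^{\sqrt{\log n}}$, and a cache that holds a few translation paths but at most $n^\theta$ bits, it reads as follows.

| key length $w$ | bound (1) | faults per search |
|---|---|---|
| $\Theta(\log n)$ | $O(\log_Kn\log\log n)$ | $\Theta(\log_Kn)$ |
| $(\log n)^c$, $c>1$ | $O(\log_Kn\log\log n)$ | $\Theta(\log_Kn\log\log\log n)$ |
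| $2^{(\log n)^\delta}$, $0<\delta\le1/2$ | $O(\log_Kn\log\log n)$ | $\Theta(\log_Kn\log\log n)$ |

The upper bound in the first row needs only a careful layout of the classical prefix search. The second row needs both the new structure and the new lower bound. The third row says that for long keys neither hashing nor any other word operation improves on (1). Section 5 discusses the scope of the result, and Section 6 lists open questions.

**Related Work:** We know of no earlier lower bound for arbitrary search structures in the VAT model. Jurkiewicz, Mehlhorn, and Nicholson [2014] transfer cache-oblivious bounds to the model under a tall-cache assumption. Afshani et al. [2019] study costs that depend on the distance between accesses. They note that the van Emde Boas layout costs $\Theta(\log n\log\log n)$ when a jump costs the logarithm of its length. They also point out that lower bounds for different block sizes can be added only if one input is hard for all of them. Bender et al. [2003] determine the leading constant for comparison-based cache-oblivious search.

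For a single, known block size, Pătrașcu and Thorup [2006] determine the complexity of static predecessor search, building on work of Ajtai [1988], Miltersen et al. [1998], Beame and Fich [2002], and Sen and Venkatesh [2008]. Charging a full translation to each probe of their structures gives $O(\log_Kn\log\log n/\log\log\log n)$ in the second row of the table. This is the best bound we can derive there from earlier results. Their lower bounds are stated for one block size at a time. We are not aware of an earlier cache-oblivious structure that achieves the minimum of $\log_Bn$ and $\log w$.

Several ingredients below are borrowed. Measuring progress by either shorter keys or fewer keys is due to Beame and Fich [2002]. Redundant layouts of tries by subtree weight appear in [Brodal and Fagerberg 2006]. Our schedule of checks resembles the rewinding scheme of Schulman [1992] for noisy channels. Our hard distribution alternates the two standard operations of round elimination (see Lemmas 2 and 3 of [Pătrașcu and Thorup 2006]), and its analysis uses the idea behind the message compression lemma of Chakrabarti and Regev [2004].

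## 2. The Model and the Result

| | |
|---|---|
| $n$, $w$ | number of keys; bits per key and per memory cell |
| $P$, $K$ | page size and arity of the translation tree (powers of two) |
| $d$, $W$ | depth of the translation tree; cache size in nodes |
| $L$, $k$, $D$ | $\log n$, $\log K$, and $\log_Kn=L/k$ |

*Notation. Logarithms are binary, and $\lg x=\log(x+2)$.*

The processor has $O(1)$ registers of $w\ge L$ bits, and an address fits into $O(1)$ words. The translation tree is a complete $K$-ary tree whose depth $d$ is fixed before the execution. Its leaves form layer $0$ and are the data pages. A node on layer $i$ **covers** the $K^iP$ consecutive cells below it.

To access a cell, the machine visits the nodes covering it, from the root down. A node must be in the cache when it is visited, and each insertion into the cache is a **fault**. Replacement is optimal and is invisible to the program. As in [Jurkiewicz, Mehlhorn, and Nicholson 2014], we assume that a node fits into a page, so that $K\le P$.

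A **search** for $x\in\{0,1\}^w$ in a set $S\subseteq\{0,1\}^w$ returns the largest $y\in S$ with $y\le x$, if there is one. The query arrives in a register and must be answered before the next one arrives. Preprocessing is free.

We use two known facts.

**Lemma 2.1** ([Jurkiewicz and Mehlhorn 2013]). *Suppose that, for every $B$, an algorithm needs at most $C(B)$ block transfers with a cache of $a$ blocks of size $B$. If $W\ge a(d+1)$, it incurs at most $\sum_{i=0}^dC(K^iP)$ faults.*

Indeed, one reserves $a$ places for each layer and treats a node on layer $i$ as a block of size $K^iP$.

**Lemma 2.2** ([Sleator and Tarjan 1985]). *Starting from empty caches, LRU with $2W$ places incurs at most twice as many faults as optimal replacement with $W$ places.*

**Theorem 2.3.** *Fix $0<\theta<1$, and let $n$ be sufficiently large. Let $w\ge L$, $2\le K\le P$, and $WPw\le n^\theta$. Put*
$$\mu=\min\{\log_{Pw}n,\ \lg(w/L)\}.$$

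*(a) There is a constant $c$ such that, if $W\ge cD$, any set of at most $n$ keys can be stored in $O(n)$ words and searched deterministically with $O(D\lg\mu)$ faults in the worst case. The structure does not depend on $P$, $K$, or $W$.*

*(b) There is a distribution on sets of at most $n$ keys and on query sequences such that, for every data structure and every $N$, the first $N$ searches incur $\Omega(ND\lg\mu)-W$ faults in expectation. The structure may use any amount of addressable memory, perform arbitrary operations on its registers, and rewrite its memory. It may be randomized and err with probability $1/3$ in each search. The hidden constant depends on $\theta$.*

## 3. A Cache-Oblivious Search Structure

In this section the instruction set is that of the word RAM with multiplication and division.

**Theorem 3.1.** *A static set of $n$ keys of $w\ge\log n$ bits can be stored in $O(n)$ words such that, for every $B\ge1$, a search needs*
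$$O\bigl(1+\min\{\log_{Bw}n,\ \lg(w/\lg B)\}\bigr)$$
*block transfers. The search is deterministic and cache-oblivious, and a cache of $O(1)$ blocks suffices.*

We use perfect hash tables, which have linear size and constant lookup time [Fredman, Komlós, and Szemerédi 1984]. We also use fusion trees [Fredman and Willard 1993]. These are linear-space balanced search trees of degree $w^{\Theta(1)}$ whose nodes occupy $w^{O(1)}$ words and are searched in constant time. We may assume that $n$ is large.

### 3.1 Reduction to a Prefix Search

Suppose first that $\log w>\sqrt L$. We store a fusion tree in the van Emde Boas layout. Its height is $O(1+\log_wn)$. Once $B$ exceeds a suitable power of $w$, recursive subtrees of height $\Theta(\log_wB)$ occupy at most $B$ consecutive cells. A search therefore needs $O(1+\log_{Bw}n)$ transfers. This is $O(1)$ for $B>n$. For $B\le n$ we have $\lg(w/\lg B)\ge\sqrt L/2\ge\frac12\log_{Bw}n$. So the theorem holds in this case.

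From now on, $\log w\le\sqrt L$. We cut the sorted set into buckets of $w^3$ keys and store each bucket in a fusion tree of constant height. The smallest key of a bucket is its **sample**. There are $n'=\lceil n/w^3\rceil$ samples. It remains to search among them, and for this we may use $O(w^3n')=O(n)$ words.

Let $T$ be the trie of all prefixes of samples, so $|T|\le(w+1)n'$. Let $x[t]$ be the prefix of length $t$ of the query, and let $\lambda$ be the largest $t$ with $x[t]\in T$. It suffices to find $x[\lambda]$. If $\lambda=w$, then $x$ is a sample. Otherwise, if the next bit of $x$ is one, we want the last sample below $x[\lambda]$. If it is zero, we want the sample preceding the first one below $x[\lambda]$.

We find $\lambda$ in two stages. The first confines it to an interval of length $O(L)$, and the second searches this interval.

### 3.2 First Stage: Guessing and Checking

To decide whether $x[t]\in T$, one needs a large table and hence a long jump. A small table can hold only those descendants of the current node that retain a large share of its samples. We therefore look into a small table and, if $x[t]$ is absent, *guess* that $x[t]\notin T$. Guesses are checked against larger tables at longer intervals. A wrong guess wastes work, but it reveals a prefix of $x$ with far fewer samples below it. The schedule makes this gain pay for the loss.

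Let $u=\lceil\lg(w/L)\rceil$ and $\sigma=L/u$. Since $u\le2\log w$ and $\log^2w\le L$, we have
$$\log w\le2\sigma.\tag{2}$$
If a node $v\in T$ has $n_v$ samples below it, its **grade** is
$$\gamma(v)=\lfloor\log(n'/n_v)/\sigma\rfloor\in\{0,\dots,u\}.$$
We write $\gamma_t=\gamma(x[t])$ for $t\le\lambda$ and $\gamma_t=\infty$ for all $t>\lambda$. The sequence $\gamma_t$ is nondecreasing.

A **state** is a pair of integers $(t,h)$ with $0\le t\le\lambda$. Its **end** is $e(t,h)=t+\lceil2^h\rceil$. The state expresses the possibly wrong belief that $\lambda<e(t,h)$. The following procedure maps states to states; we call $j$ its level.

> **Refine**$_0(t,h)$
> 1. Let $z=e(t,h-1)$.
> 2. If $\gamma_z\le\gamma_t+2$, return $(z,h-1)$. Otherwise return $(t,h-1)$.
>
> **Refine**$_j(t,h)$, for $j\ge1$
> 1. Let $(t_1,h_1)=\text{Refine}_{j-1}(t,h)$ and $(t_2,h_2)=\text{Refine}_{j-1}(t_1,h_1)$.
> 2. Let $z=e(t_2,h_2)$.
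> 3. If $z<e(t,h)$ and $\gamma_z\le\gamma_t+2^{j+1}$, return $(z,h)$. Otherwise return $(t_2,h_2)$.

**Lemma 3.2.** *The result $(t',h')$ of $\mathrm{Refine}_j(t,h)$ satisfies*

1. *$t'\ge t$ and $\gamma_{t'}\le\gamma_t+2^{j+1}$;*
2. *$(\gamma_{t'}-\gamma_t)+(h-h')\ge2^j$;*
3. *$e(t',h')\ge e(t,h)$ or $\gamma_{e(t',h')}>\gamma_t+2^{j+1}$.*

*Proof.* Let $j=0$. Claims 1 and 2 are immediate. If the test succeeds, the new end is $t+2\lceil2^{h-1}\rceil\ge e(t,h)$. If it fails, the new end is $z$, and $\gamma_z>\gamma_t+2$.

Let $j\ge1$. If the test fails, claims 1 and 2 follow by adding the claims for the two recursive calls, and claim 3 is the negation of the test.

If the test succeeds, claim 1 holds by the test and because $z>t_2\ge t$. Claim 3 holds because $e(z,h)\ge e(t,h)$. For claim 2, let $e_1=e(t_1,h_1)$. If $z<e_1$, claim 3 for the second call gives $\gamma_z>\gamma_{t_1}+2^j\ge\gamma_t+2^j$. Otherwise $e_1\le z<e(t,h)$, and claim 3 for the first call gives $\gamma_z\ge\gamma_{e_1}>\gamma_t+2^j$. ∎

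The first stage is the call $\mathrm{Refine}_J(0,h_0)$ with $J=\lceil\log2u\rceil$ and $h_0=\lceil\log(w+1)\rceil$.

**Corollary 3.3.** *The result $(t',h')$ of the first stage satisfies $t'\le\lambda<t'+\lceil2L\rceil$.*

*Proof.* By claim 3, the final end either exceeds $w$ or has a grade above $u$. In both cases it exceeds $\lambda$. By claim 2, $h_0-h'\ge2^J-u\ge u$. Hence $2^{h'}\le2w/2^u\le2L$. ∎

### 3.3 The Layout

We arrange the tables so that a call of level $j$, together with all its subcalls, stays within $2^{O(\sigma2^j)}$ consecutive cells.

For an integer $a\ge0$, consider the nodes of $T$ with grades in $[a2^j,(a+3)2^j)$. The connected components of this forest are the **clusters** of level $j$ and index $a$. A node belongs to at most three clusters of each level. The numbers of samples below the root of a cluster and below any of its nodes differ by a factor less than $2^{3\sigma2^j}$. Nodes of equal depth have disjoint sets of samples, and so a cluster has at most $(w+1)2^{3\sigma2^j}$ nodes.

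Let $C_j(v)$ be the cluster of level $j$ and index $\lfloor\gamma(v)/2^j\rfloor$ that contains $v$.

**Lemma 3.4.** *Let $v'$ be $v$ or a descendant of $v$.*

1. *If $\gamma(v')\le\gamma(v)+2^{j+1}$, then $v'\in C_j(v)$.*
2. *If $j\ge1$ and $\gamma(v')\le\gamma(v)+2^j$, then $C_{j-1}(v')\subseteq C_j(v)$.*

*Proof.* Let $a$ be the index of $C_j(v)$, so $a2^j\le\gamma(v)<(a+1)2^j$. In the first case, all grades on the path from $v$ to $v'$ lie in $[a2^j,(a+3)2^j)$. In the second case, the index of $C_{j-1}(v')$ lies between $2a$ and $2a+3$. Hence its grades lie in the same interval. It is connected and contains $v'\in C_j(v)$. ∎

The **region** of a cluster $C$ of level $j$ is a contiguous piece of memory. It begins with a perfect hash table for the nodes of $C$. If $j\ge1$, the table is followed by a private copy of the region of every cluster of level $j-1$ contained in $C$. The table entry of $v$ holds $\gamma(v)$ and, if $C_{j-1}(v)\subseteq C$, a pointer to the copy for $C_{j-1}(v)$.

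The clusters of level $j-1$ inside $C$ have total size at most $3|C|$. By induction, the region of $C$ has size $O(4^j|C|)$. By (2), this is at most $2^{c_1\sigma2^j}$ for a constant $c_1$. We store only the region of $C_J(\text{root})=T$. It takes $O(u^2wn')=O(n)$ words.

A call $\mathrm{Refine}_j(t,h)$ receives a pointer to a region of $C_j(x[t])$. It looks up $x[t]$ and later $x[t_1]$ to obtain the pointers for its two subcalls. These pointers exist by Lemmas 3.2(1) and 3.4(2). It evaluates its test by looking up $x[z]$. If $z>w$ or $x[z]$ is not in the table, the test fails, by Lemma 3.4(1). Apart from its subcalls, a call thus executes $O(1)$ instructions.

**Lemma 3.5.** *The first stage needs $O(1+\min\{u,\log_{Bw}n\})$ block transfers.*

*Proof.* There are $O(2^J)=O(u)$ calls, which gives the bound $O(u)$. If $\log B<c_1\sigma$, then $\log(Bw)=O(\sigma)$ by (2), and so $u=L/\sigma=O(\log_{Bw}n)$.

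Otherwise, let $j\le J$ be maximal with $c_1\sigma2^j\le\log B$. A call of level $j$ and its subcalls use one region of at most $B$ cells and $O(j+1)=O(B)$ consecutive cells of the recursion stack. They need $O(1)$ transfers in total. The number of calls of level at least $j$ is $O(2^{J-j})=O(1+u\sigma/\log B)$. By (2), this is $O(1+\log_{Bw}n)$. ∎

### 3.4 Second Stage: Short Intervals

The second stage is the classical prefix search, laid out recursively. Let $T_j(v)$ consist of $v$ and its descendants at distance less than $2^j$. The structure $V_j(v)$ finds $x[\lambda]$ if this node lies in $T_j(v)$.

$V_0(v)$ stores the numbers of the first and the last sample below $v$. For $j\ge1$, $V_j(v)$ begins with a perfect hash table for the descendants $z$ of $v$ at distance exactly $2^{j-1}$. It continues with $V_{j-1}(v)$ and all the $V_{j-1}(z)$, to which it holds pointers. The search looks up $x[|v|+2^{j-1}]$. It proceeds to $V_{j-1}(z)$ if it finds $z$, and to $V_{j-1}(v)$ otherwise.

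The sets $T_{j-1}(v)$ and $T_{j-1}(z)$ partition $T_j(v)$. Hence $V_j(v)$ has size $O((j+1)|T_j(v)|)$. This is at most $2^{c_22^j}$ for a constant $c_2$, because $T$ is binary.

Let $J'=\lceil\log2L\rceil$. We store $V_{J'}(v)$ for every $v\in T$, with a pointer from the topmost table of the first stage. A node lies in at most $w+1$ of the sets $T_{J'}(v)$, so the space is $O(J'w|T|)=O(w^3n')$. By Corollary 3.3, $V_{J'}(x[t'])$ completes the search. The steps with $c_22^j\le\log B$ need $O(1)$ transfers together, and there are $O(\lg(L/\lg B))$ other steps.

*Proof of Theorem 3.1.* The whole search needs
$$O\bigl(1+\min\{u,\log_{Bw}n\}+\lg(L/\lg B)\bigr)$$
transfers. For $B>n$ this is $O(1)$. For $B\le n$, both $u$ and $\lg(L/\lg B)$ are $O(\lg(w/\lg B))$. It remains to see that $\lg(L/\lg B)=O(1+\log_{Bw}n)$. For $B\ge w$ this follows from $\lg y\le1+y$. For $B<w$ it follows from $\log_{Bw}n\ge\sqrt L/2$. ∎

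### 3.5 The Translation Cost

*Proof of Theorem 2.3(a).* The space is linear, so $d=O(D)$ and Lemma 2.1 applies. For $B=K^iP\ge K^{i+1}$ we have
$$\log_{Bw}n\le\min\Bigl\{\log_{Pw}n,\frac D{i+1}\Bigr\},\qquad\lg\frac w{\lg B}\le\lg\frac wL+\lg\frac D{i+1}.$$
By Theorem 3.1, the number of faults is
$$O\Biggl(\sum_{i=1}^{d+1}\Bigl(1+\lg\frac Di+\min\Bigl\{\mu,\frac Di\Bigr\}\Bigr)\Biggr).$$
The first two summands contribute $O(D)$. The third contributes at most $D$ for $i\le D/\mu$, and a harmonic sum of size $O(D\lg\mu)$ for the remaining $i$. ∎

## 4. The Lower Bound

We first define a distribution that makes no reference to a block size. Next we show that it is hard for every block size. Finally we account for the initial cache content and add over the layers.

Distance means total variation distance. We use the following standard fact twice.

**Lemma 4.1.** *Let $A_1,\dots,A_Q$ be identically distributed, and let $U,A_1,\dots,A_Q$ be independent. Let $M$ be a function of these variables with at most $2^z$ values. Let $b$ be an independent uniform index and $A'$ an independent copy of $A_1$. Then $(U,b,A_b,M)$ and $(U,b,A',M)$ have distance at most $\sqrt{z/Q}$.*

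*Proof.* By independence, $\sum_iI(A_i;M\mid U)\le z$. The relative entropy of the two laws is the average of these $Q$ terms. Apply Pinsker's inequality. ∎

### 4.1 One Distribution for All Block Sizes

Let $r\ge2$ and $s\ge r^2$ be integers, and let $g=r^6$. Put $\ell_r=s$ and $\ell_j=s+g\ell_{j+1}$ for $1\le j<r$. Keys have some length $w'\ge2sg^r\ge g\ell_1$. A **label** is a string of $s$ bits.

A random **dictionary** $Y$ has one **record** for every sequence of $j-1$ labels, $1\le j\le r$. This record is a pair $(c,\Lambda)$, where $c$ is uniform in $\{1,\dots,g\}$ and $\Lambda$ is a uniform string of $(c-1)\ell_j$ bits. All records are independent.

For labels $a=(a_1,\dots,a_r)$, let $(c_j,\Lambda_j)$ be the record of $(a_1,\dots,a_{j-1})$. The **stem** of $a$ is
$$\Lambda_1a_1\Lambda_2a_2\cdots\Lambda_ra_r.$$
Its length is at most $\sum_j((g-1)\ell_j+s)=g\ell_1$. The keys are the $2^{rs}$ stems, padded with zeros. The query $X$ is the stem of a uniform $a$, padded with random bits.

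Two stems agree up to their first unequal label and differ there. Hence only one key begins with the stem of $a$, and this key is the predecessor of $X$. We call the joint law of $(Y,X)$ the distribution $\mathcal D$. Informally, one needs $a_1,\dots,a_{j-1}$ to find the $j$-th record, and one needs this record to locate $a_j$ in the query.

A **$(q,Z)$-scheme** assigns to every dictionary a table of at most $2^{r^3s}$ entries of $Z$ bits each. Given $X$, a deterministic algorithm probes $q$ entries adaptively and outputs a string.

**Theorem 4.2.** *Let $Z\ge1$ and $m=\lceil(\log Z)/s\rceil+5$. If $qm\le r-1$, then every $(q,Z)$-scheme finds the predecessor with probability at most $4/r$ under $\mathcal D$.*

### 4.2 Hybrid Experiments

We generate the query first and adapt the dictionary to it. Let $X$ be a uniform string, $\mathbf c=(c_1,\dots,c_r)$ a uniform element of $\{1,\dots,g\}^r$, and $Y^0$ a random dictionary, all independent. Define
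$$o_0=-s,\qquad o_j=o_{j-1}+s+(c_j-1)\ell_j.$$
The $g$ consecutive intervals of length $\ell_j$ that follow position $o_{j-1}+s$ are the **$j$-slots**. The $c_j$-th of them, which consists of positions $o_j+1,\dots,o_j+\ell_j$, is **window $j$**. Window $j+1$ lies inside window $j$.

Using $\mathbf c$, we parse the first $o_r+s$ bits of $X$ as $\Lambda_1a_1\cdots\Lambda_ra_r$ with $|\Lambda_j|=(c_j-1)\ell_j$. This prefix ends where window $r$ ends. Let $\mathrm{ans}(X,\mathbf c)$ be this prefix padded with zeros.

Let $Y^j$ arise from $Y^0$ by overwriting, for $i=1,\dots,j$, the record of $(a_1,\dots,a_{i-1})$ with $(c_i,\Lambda_i)$. The labels $a_i$ and the pairs $(c_i,\Lambda_i)$ are independent, and each pair has the law of the record it replaces. So $(X,\mathbf c,Y^j)$ can also be generated as follows.

> $(*)$ Draw a random dictionary $Y$, which plays the role of $Y^j$, and independent uniform labels $a$. For $i\le j$, read $(c_i,\Lambda_i)$ from $Y$ along $a$. For $i>j$, draw it afresh. Assemble $X$ and pad it with random bits.

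In particular, $(Y^r,X)$ has law $\mathcal D$, and there the predecessor is $\mathrm{ans}(X,\mathbf c)$.

We first show that an observer who does not know the later labels cannot tell the experiments apart.

**Lemma 4.3.** *Let $0\le j<j'\le r-1$. Let $G$ consist of $c_1,\dots,c_{j+1}$ and the first $o_{j+1}$ bits of $X$. Let $f$ be a function on dictionaries with at most $2^z$ values. Conditioned on any value of $G$, the distance between $(X,\mathbf c,f(Y^r))$ and $(X,\mathbf c,f(Y^{j'}))$ is at most $\sqrt{z2^{-s(j'-j)}}$.*

*Proof.* Use $(*)$ for both experiments. In both, $G$ fixes $a_1,\dots,a_j$ and $j+1$ records, which belong to sequences shorter than $j'$. The other records and labels remain independent and keep their laws.

Let $U$ consist of the records of all sequences shorter than $j'$. The sequence $b=(a_1,\dots,a_{j'})$ is uniform among $Q=2^{s(j'-j)}$ values. For each such value $\beta$, let $A_\beta$ consist of the records of the sequences that begin with $\beta$. Apply Lemma 4.1 with $M=f(Y)$.

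Now draw the remaining labels and the padding, and assemble $(X,\mathbf c)$ from $U$, $b$, and the third component. With $A_b$ we obtain the experiment for $r$. With the independent copy $A'$ we obtain the experiment for $j'$. Applying the same random map to both laws does not increase their distance. ∎

### 4.3 The Progress of a Single Probe

Fix a scheme as in Theorem 4.2. The **transcript** $\pi_t(x,y)$ lists the addresses and contents of the first $t$ probes for query $x$ and dictionary $y$. Let $\delta_t$ be the distance between
$$(X,\mathbf c,\pi_t(X,Y^r))\quad\text{and}\quad(X,\mathbf c,\pi_t(X,Y^{tm})).$$
Clearly, $\delta_0=0$.

**Lemma 4.4.** *For $0\le t<q$ we have $\delta_{t+1}\le\delta_t+3/r^2$.*

*Proof.* Let $j=tm$ and $j'=j+m\le r-1$. For a transcript $\pi$ of $t+1$ probes, let $\mathcal X_\pi$ be the set of queries for which the algorithm, when given the contents in $\pi$, probes the addresses in $\pi$. Let $\mathcal Y_\pi$ be the set of dictionaries whose table agrees with $\pi$. Then $\pi_{t+1}(x,y)=\pi$ if and only if $x\in\mathcal X_\pi$ and $y\in\mathcal Y_\pi$.

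For $0\le c\le g$, consider the strings that agree with $X$ in the first $o_j+s+c\ell_{j+1}$ bits, that is, through the $c$-th $(j+1)$-slot. Let $p_c(\pi)$ be the fraction of them that lies in $\mathcal X_\pi$. Write $p^+=p_{c_{j+1}}$ and $p^-=p_{c_{j+1}-1}$. We call $\pi$ **revealing** for $(X,\mathbf c)$ if $p^+(\pi)>2^sp^-(\pi)$.

*Step 1: Revealing transcripts are rare.* Consider first $\Pi=\pi_{t+1}(X,Y^j)$. Condition on $Y^0$, on $c_1,\dots,c_j$, and on the first $o_j+s$ bits of $X$. This fixes $Y^j$. The rest of $X$ is uniform, and $c_{j+1}$ is uniform and independent of $X$.

Since the table is fixed, $\Pi$ is determined by its at most $r$ addresses. Its entropy is therefore at most $r^4s$. For each possible value $\pi$ of $\Pi$, the number $p_c(\pi)$ is the probability of $\Pi=\pi$ given the first $c$ slots. Let $R_c=p_c(\Pi)/p_{c-1}(\Pi)$. Telescoping gives
$$\sum_{c=1}^g\mathbb E\log R_c\le\mathbb E\log\frac1{p_0(\Pi)}\le r^4s.$$
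Moreover, $\mathbb E[1/R_c]\le\mathbb E\sum_\pi p_{c-1}(\pi)=1$, where $\pi$ ranges over the possible values of $\Pi$. Since $\max\{0,\log R\}\le\log R+1/R$ for all $R>0$, we obtain
$$\mathbb E\max\{0,\log R_{c_{j+1}}\}\le r^4s/g+1=s/r^2+1.$$
By Markov's inequality, $\Pi$ is revealing with probability at most $1/r^2+1/s\le2/r^2$.

The set $\mathcal X_\pi$ does not depend on the content of the last probe, and the address of that probe is determined by $X$ and the earlier probes. Whether the actual transcript is revealing is thus determined by $X$, $\mathbf c$, and the first $t$ probes. By the definition of $\delta_t$,
$$\Pr[\pi_{t+1}(X,Y^r)\text{ is revealing}]\le\delta_t+2/r^2.\tag{3}$$

*Step 2: The other transcripts contribute little.* Put
$$\Delta(\pi)=\max\bigl\{0,\ \Pr[Y^r\in\mathcal Y_\pi\mid X,\mathbf c]-\Pr[Y^{j'}\in\mathcal Y_\pi\mid X,\mathbf c]\bigr\}.$$
Then
$$\delta_{t+1}=\mathbb E\sum_\pi\mathbf 1[X\in\mathcal X_\pi]\,\Delta(\pi).$$
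The revealing terms contribute at most the probability in (3).

The quantities $\Delta(\pi)$, $p^+(\pi)$, and $p^-(\pi)$ depend only on $\mathbf c$ and on the bits of $X$ up to the end of window $j+1$. Averaging over the later bits replaces the indicator by $p^+(\pi)$. Hence the nonrevealing terms contribute at most
$$2^s\,\mathbb E\sum_\pi p^-(\pi)\Delta(\pi)=2^s\,\mathbb E\sum_\pi\mathbf 1[\widetilde X\in\mathcal X_\pi]\,\Delta(\pi).\tag{4}$$
Here $\widetilde X$ consists of the first $o_{j+1}$ bits of $X$, followed by fresh random bits.

Given the variable $G$ of Lemma 4.3, $\widetilde X$ is independent of $(X,\mathbf c,Y^0)$. Conditioned on $G$ and $\widetilde X$, the last expectation in (4) is exactly the distance in Lemma 4.3 for $f(y)=\pi_{t+1}(\widetilde X,y)$. The value of $f$ is determined by the contents of the probes, so $f$ has at most $2^{rZ}$ values. Therefore (4) is at most
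$$2^s\sqrt{rZ2^{-sm}}\le2^s\sqrt{r2^{-5s}}\le2^{-s}\le1/r^2.$$
Together with (3), this proves the lemma. ∎

*Proof of Theorem 4.2.* By Lemma 4.4, $\delta_q\le3/r$. Run the scheme on $(X,Y^{qm})$, and condition on $X$, $Y^0$, and $c_1,\dots,c_{r-1}$. Since $qm\le r-1$, this fixes the output, while $c_r$ is still uniform.

Values of $c_r$ with $a_r\ne0$ give different strings $\mathrm{ans}(X,\mathbf c)$, because the last one-bit of that string lies in the chosen slot. So, overall, the output equals $\mathrm{ans}(X,\mathbf c)$ with probability at most $1/g+\Pr[a_r=0]=1/g+2^{-s}\le1/r$. With $Y^r$ in place of $Y^{qm}$, this probability grows by at most $\delta_q$. ∎

### 4.4 Adding Up the Layers

*Proof of Theorem 2.3(b).* Put
$$\varepsilon=\frac{1-\theta}3,\qquad Q=2^{\lfloor(1-\varepsilon)L\rfloor},\qquad r=\lfloor\mu^{1/4}\rfloor,\qquad s=\lfloor\varepsilon L/r\rfloor.$$
We first assume that $r$ exceeds a sufficiently large constant depending on $\theta$. The definition of $\mu$ gives $L\ge r^4\log(Pw)$ and $w/L\ge2^{r^4}-2$. Hence
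$$s\ge r^2,\qquad\varepsilon L/2\le rs\le\varepsilon L,\qquad\log(Pw)\le s,\qquad w-\log Q\ge2sr^{6r}.\tag{5}$$

*The input.* We draw $Q$ independent dictionaries $Y_1,\dots,Y_Q$ with key length $w'=w-\log Q$. We prefix the keys of $Y_b$ with a code of $\log Q$ bits for $b$. This gives $Q2^{rs}\le n$ keys. Each query independently picks a uniform $b$ and appends to the code of $b$ a query for $Y_b$, drawn as in $\mathcal D$.

*Reduction to a single search.* Loading any initial cache content takes at most $W$ faults. By Lemma 2.2, it therefore suffices to show that every search incurs $\Omega(D\lg\mu)$ expected faults under LRU with $2W$ places.

Consider one search of the sequence. Let $\omega$ comprise all coins of the data structure, together with the indices, labels, and padding bits of the earlier queries. (We draw $w$ padding bits per query and use as many as needed.) Then $\omega$ is independent of the dictionaries and of the random choices for the current query. Given $\omega$, the memory, the registers, and the LRU cache at the start of the search are functions of the dictionaries.

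Call a node **old** if it is cached at the start of the search, and **new** if it is visited by the search and not old. Let $F$ be the number of new nodes and $F_i$ the number of those on layer $i$. The search incurs at least $F=\sum_iF_i$ faults. If $\mathbb EF\ge rD/20$, we are done. So we may assume that $\Pr[F>rD]\le1/20$.

*A single layer.* Fix an integer $i$ with $0\le i\le\varepsilon D$. Let $Z=K^iPw$, let $m$ be as in Theorem 4.2, and let $q=\lfloor(r-1)/m\rfloor$.

The **snapshot** $M$ consists of the registers, the names of the old nodes, and the cells covered by the old nodes on layer $i$, all taken at the start of the search. (Should the tree have no layer $i$, we include the whole memory and put $F_i=0$.) The snapshot has $O(WZ)=O(n^{1-2\varepsilon})=o(Q)$ bits. By Lemma 4.1, for every $\omega$,
$$(b,Y_b,M)\ \text{ has distance }o(1)\text{ from }\ (b,Y',M),\tag{6}$$
where $Y'$ is an independent random dictionary.

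Fix $\omega$, $b$, and $M$. We construct a $(q,Z)$-scheme. Call a node on layer $i$ a **candidate** if it lies at most $rD$ layers below the root or below an old node. If $F\le rD$, every new node on layer $i$ is a candidate, since all nodes on its path below the lowest old one are new. By (5), the number of candidates is at most
$$(2W+1)K^{rD}=(2W+1)n^r\le2^{r^3s}.$$

The table for a dictionary $y$ is obtained as follows. We draw $Y_1,\dots,Y_Q$ conditioned on $\omega$, $M$, and $Y_b=y$. If this condition is impossible, we take any dictionaries consistent with $\omega$ and $M$. The table has one entry per candidate, holding the cells that the candidate covers at the start of the search.

The algorithm simulates the search and keeps track of its writes. It takes cells covered by old nodes on layer $i$ from $M$. It makes one probe when it first meets a new node on layer $i$. It gives up if there would be more than $rD$ new nodes in total or more than $q$ on layer $i$. It adds dummy probes if it has made fewer than $q$.

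For each outcome of the drawing of the tables, this is a $(q,Z)$-scheme. If $y$ is an independent random dictionary, it succeeds with probability at most $4/r$ by Theorem 4.2. If $y=Y_b$, it reproduces the actual search until it gives up. By (6),
$$\Pr[\text{the answer is correct},\ F\le rD,\ F_i\le q]\le4/r+o(1)\le1/10.$$
The answer is correct with probability at least $2/3$. Hence $\Pr[F_i>q]\ge2/3-1/20-1/10>1/2$. By (5), $m\le7+ik/s$, and so
$$\mathbb EF_i\ge\frac{q+1}2\ge\frac r{2m}\ge\frac{rs}{2(7s+ik)}.$$

*The sum.* The input distribution does not depend on $i$, so we may add these bounds. Comparing the sum with an integral and using (5), we get
$$\mathbb EF\ge\sum_{0\le i\le\varepsilon D}\frac{rs}{2(7s+ik)}\ge\frac{rs}{2k}\ln\Bigl(1+\frac{\varepsilon L}{7s}\Bigr)\ge\frac{\varepsilon D}4\ln\Bigl(1+\frac r7\Bigr)=\Omega(D\lg\mu).$$

*Bounded $r$.* In the remaining case $\mu=O(1)$, and we must show $\mathbb EF=\Omega(D)$. Let each $Y_b$ be a single random bit. Its key is the code of $b$, followed by $Y_b$ and zeros. A query is the code of a uniform $b$, followed by ones. A correct answer reveals $Y_b$.

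Define $\omega$, $F_i$, and $M$ as before; then (6) still holds. On the event $F_i=0$, the answer is a function of $(\omega,b,M)$. So the probability that $F_i=0$ and the answer is correct is at most $1/2+o(1)$. Therefore $\Pr[F_i\ge1]\ge1/7$ for all $0\le i\le\varepsilon D$, and $\mathbb EF\ge\varepsilon D/7$. ∎

## 5. Discussion

### 5.1 Bounds That Ignore the Key Length

Bound (1) does not mention $w$, and among such bounds it is optimal. Let $K\le P$ and $WP\le n^\theta$, and choose $w=2^{\lceil\sqrt L\rceil}$. Then $\mu=\Theta(\min\{\log_Pn,\sqrt L\})=\Omega(\sqrt{\log_Pn})$. Theorem 2.3(b), applied with a slightly larger $\theta$, gives $\Omega(\log_Kn\cdot\lg\log_Pn)$ amortized faults per search. Any asymptotic improvement on (1) must therefore use the fact that keys are short.

### 5.2 Larger Caches and More Space

Part (a) of Theorem 2.3 uses linear space and a cache for a constant number of translation paths. Part (b) allows superpolynomial space whenever it can be addressed, and a cache of $n^\theta$ bits. Between these extremes, the cost of searching changes only by a constant factor.

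### 5.3 Real Machines

Our results are asymptotic, and we have run no experiments. Large sets of 64-bit keys belong to the first row of the table in Section 1, where a search costs no more than a constant number of random accesses. The first stage of our structure matters only when keys are much longer than $\log n$ bits.

## 6. Conclusions

Under the assumptions of Theorem 2.3, we have determined the VAT cost of predecessor search up to a constant factor. The van Emde Boas layout is optimal for long keys. For keys of polylogarithmic length, the cost of a search falls to that of $O(\log\log\log n)$ random accesses. For $w=\log^2n$ and small pages, this is tight.

Two questions remain open. Our structure is static, and we do not know whether the same search bound can be combined with efficient updates. Also, we do not claim that Theorem 3.1 is optimal for each individual block size, since it does not use the multiway steps of Beame and Fich. Can a single cache-oblivious structure attain the full trade-off of Pătrașcu and Thorup for all block sizes at once?
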